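# Exact Approximation Exponents of a Net with Complex Weights on Smooth Curved Class Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract**—The net with complex weights (CWN) was reported to outperform radial basis function (RBF) nets in classification, and the gain was ascribed to its cross-product terms. We determine the efficiency of the CWN in least-squares approximation of the indicator of a class in $\mathbb R^d$, $d\ge3$. The class boundary is any smooth hypersurface whose Gauss curvature is not identically zero. The weights are polynomially bounded, and the activation satisfies two conditions met by the Gaussian, logistic, and thin plate functions. Squared error $\varepsilon$ then takes $\varepsilon^{-(d-2+1/m)+o(1)}$ nodes, provided that the input domain contains a worst point of the boundary in its interior. Here $m$ measures the contact of real lines with the dual hypersurface. It takes exactly the values $2,\dots,d,\infty$, and it equals 2 for every closed boundary. For analytic surfaces in three dimensions the exponents are $3/2$, $4/3$, and $1$, the last precisely for ruled surfaces. Perceptrons with arbitrary activations and weights, and RBF nets with the usual activations and polynomially bounded weights, have exponent at least $d-1$. For the Gaussian CWN, sequential training with random ensembles of polynomial size and exact least squares attains the exponent.

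**Index Terms**—Complex weights, cross-product terms, dual hypersurface, ensemble of nets, rate of approximation, ruled surfaces.

## I. INTRODUCTION

Nets with one hidden layer differ mainly in the internal representation of the input. We compare three of them. A real linear form gives the perceptron, or projection pursuit when the external functions $g_j$ are adjustable:

$$F(x)=a_0+\sum_{j=1}^N g_j(\langle w_j,x\rangle),\qquad w_j\in\mathbb R^d. \tag{1}$$

Scaling each coordinate about a center gives RBF nets and products of univariate neurons:

$$F(x)=a_0+\sum_{j=1}^N a_jG\big(w_{j1}(x_1-c_{j1}),\dots,w_{jd}(x_d-c_{jd})\big). \tag{2}$$

A complex linear form gives the CWN:

$$F(x)=a_0+\sum_{j=1}^N a_jG(\langle w_j,x\rangle+b_j),\qquad w_j\in\mathbb C^d,\ b_j\in\mathbb C, \tag{3}$$

where $a_j$ is real and $G:\mathbb C\to\mathbb R$. Igelnik, Tabib-Azar, and LeClair [1] introduced (3) with $b_j=-\langle w_j,c_j\rangle$ and $G$ a function of $|z|$. They fitted class labels by least squares and observed a gain over RBF nets. Their explanation was that $|\langle w,x-c\rangle|^2$ contains cross-product terms at the price of only $O(d)$ parameters, and they supported it by a one-node analysis of XOR. The question left open is how large the gain is for nets of many nodes, and on which problems it occurs.

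Let $d\ge3$, $n=d-1$, and $x=(x',x_d)$. Let $U\subset\mathbb R^d$ be open. Let $\Omega\subset U$ be a class whose boundary $\Gamma$ in $U$ is a $C^\infty$ hypersurface with $\Omega$ on one side. We approximate $f=1_\Omega$ on a compact input domain $D\subset U$, and $\|\cdot\|$ is the norm of $L^2(D)$.

The *exponent* of an architecture is the infimum of all $\gamma$ for which error $\|f-F\|^2=O(N^{-1/\gamma})$ is achievable with all weights at most $N^L$, for some $L$. Thus it is the power of $1/\varepsilon$ in the number of nodes needed for squared error $\varepsilon$.

The Borel function $G$ in (3) is subject to two conditions.

- **(G1)** The map $t\mapsto G(e^tz)$ is smooth for each $z$. For a fixed $\kappa\geq0$ and all $k\ge0$, its $k$th derivative at $t=0$ is at most $C_k(1+|z|)^\kappa$ in absolute value.
- **(G2)** Some finite real linear combination $G_0$ of translates of $G$ is nonzero in $L^1(\mathbb C)$ and satisfies $|G_0(z)|\le C(1+|z|)^{-7}$.

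The six external functions listed in [1], applied to $|z|$, satisfy both conditions. For the Gaussian and its second derivative take $G_0=G$. For the logistic function and the hyperbolic tangent take a first difference. For the thin plate function and the cube take a tenth difference. The gate $\tanh(\operatorname{Re}z)\tanh(\operatorname{Im}z)$ also qualifies.

Call a point of $\Gamma$ *curved* if the Gauss curvature there is nonzero. Near such a point, in rotated coordinates, $\Omega=\{x_d>\phi(x')\}$ and $\nabla\phi$ is a diffeomorphism. The tangent hyperplane of slope $p=\nabla\phi(y)$ is the zero set of

$$\ell_p(x)=x_d-\langle p,x'\rangle+h(p),\qquad h(p)=\langle p,y\rangle-\phi(y).$$

The graph of the Legendre transform $h$ is the dual hypersurface. The *order* of the curved point is the least $k\ge2$ for which

$$\partial_v^2h(p)=\dots=\partial_v^kh(p)=0 \tag{4}$$

has no real solution $v\ne0$. It is $\infty$ if there is no such $k$. The order is the highest order of contact of a real line with the dual hypersurface, so it does not depend on the coordinates. Let $m$ be the least order of a curved point. We call the curved points of order $m$ *worst points*.

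*Theorem 1:* Let $G$ satisfy (G1) and (G2), and let $\Gamma$ have a curved point. Put
$$\beta=d-2+1/m .$$

a) For each $\gamma>\beta$, and also for $\gamma=d-3/2$, there are $L,C$ such that, for all large $N$, some net (3) with weights at most $N^L$ has $\|f-F\|^2\le CN^{-1/\gamma}$.

b) Suppose the interior of $D$ contains a worst point. For each $0<\gamma<\beta$ and each $L$ there is $c>0$ such that, for all large $N$, every net (3) with weights at most $N^L$ has $\|f-F\|^2\ge cN^{-1/\gamma}$.

c) The number $m$ belongs to $\{2,3,\dots,d,\infty\}$, and each of these values occurs.

The exponent of the CWN is therefore $\beta$. It never exceeds $d-3/2$, while the exponents of (1) and (2) are at least $d-1$. The gain is present on every curved boundary, convex ones included, and the curvature is allowed to vanish on an arbitrary part of $\Gamma$.

Section II contains the lower bounds and the proof of part c). Section III treats training by the ensemble approach [1], [2]. Examples are given in Section IV and conclusions in Section V. Part a) is proved in the Appendix.

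The closest earlier comparison of complex and real weights is due to Geuchen *et al.* [3], who extend Maiorov's theorem [4]. They obtain a better worst-case rate on Sobolev classes, using a specially constructed activation. Theorem 1 concerns ordinary activations and individual targets. Ridgelets are known to do no better than wavelets on curved edges [5]. For $d=2$ the Gaussian CWN is the dictionary of anisotropic Gaussians, for which Erb, Hangelbroek, and Ron [6] proved the curvelet rate. In that case the quadratic form has full rank, so nothing is given up for parsimony. Nodes depending on several linear forms are studied through the $k$-plane transform in [7] and [8].

Several tools are borrowed. They are Maurey's sampling argument and its greedy version [9], [10], and Gromov's derivative bound for tame functions [11]. Affine rescaling near a degenerate Hessian is familiar from decoupling theory [12]. For analytic boundaries, the exclusion of finite $m>d$ follows from Landsberg's extension [13] of the Cayley–Salmon theorem.

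## II. CURVED BOUNDARY PROBLEM

In this section we bound from below the number of nodes in each architecture. Constants may depend on $\Omega$, $D$, $G$, and the other fixed parameters, but not on $N$ or on the net.

Fix a curved point in the interior of $D$, with tangent slope $p_0$. Let $\chi\in C_c^\infty$ equal one near this point and have small support inside $D$. Put

$$a(y,\tau)=\int_0^\infty\chi(y,\phi(y)+t)e^{-i\tau t}\,dt. \tag{5}$$

Integration by parts gives $a=\chi(y,\phi(y))/(i\tau)+O(\tau^{-2})$ and $|\partial_y^\alpha\partial_\tau^ka|\le C(1+|\tau|)^{-1-k}$. By stationary phase [14, Sec. 7.7], uniformly for $p$ near $p_0$,

$$\widehat{\chi f}\big(\tau(-p,1)\big)=\int e^{i\tau(\langle p,y\rangle-\phi(y))}a(y,\tau)\,dy=\tau^{-(d+1)/2}e^{i\tau h(p)}\big(b_0(p)+O(1/\tau)\big) \tag{6}$$

as $\tau\to+\infty$, with $b_0(p)\ne0$. Also $|\widehat{\chi f}(\xi)|\le C|\xi|^{-(d+1)/2}$ for all $\xi$.

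The first proposition places no restriction on weights or activations. Its case $l=1$ is the net (1).

*Proposition 1:* Let $l\in\{1,2\}$ and $F=a_0+\sum_{j\le N}G_j(A_jx)$. Here the $A_j$ are real $l\times d$ matrices and the terms are arbitrary functions in $L^2(D)$ of this form. If the interior of $D$ contains a curved point, then $\|f-F\|^2\ge cN^{-1/(d-l)}$.

*Proof:* Let $\chi=1$ on the ball of radius $2r$ about the point. Take $\psi\in C_c^\infty(\mathbb R)$ with $\int\psi=0$ and $\int_0^\infty\psi=1$. Put
$$\Psi_0(x)=\chi_0(x')\psi\big(\lambda(x_d-\phi(x'))\big),$$
where $\chi_0\ge0$ is a bump chosen so that $\Psi_0$ is supported in the concentric ball of radius $r$ for large $\lambda$. Then $\int f\Psi_0=c_0/\lambda$ with $c_0>0$, and $\|\Psi_0\|^2\le C/\lambda$.

The transform $\hat\Psi_0$ is $\lambda^{-1}\hat\psi(\xi_d/\lambda)$ times the transform of a smooth density on $\Gamma$. The latter is $O(|\xi|^{-n/2})$ and decays rapidly outside a cone $|\xi_d|\ge c|\xi|$. Hence

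$$|\widehat{\chi f}\,\hat\Psi_0|\le C\lambda^{-1}|\xi|^{-d}\min(|\xi|/\lambda,\lambda/|\xi|). \tag{7}$$

For a large constant $A$, put $k=\lceil(AN)^{1/(d-l)}\rceil$ and $\lambda=Ak$. Homogeneous polynomials of degree $k$ form a space of dimension $H\ge ck^{d-1}$. Those vanishing on the row spaces of all $A_j$ have codimension at most $N(k+1)^{l-1}\le CH/A$. Let $P_i$ be an orthonormal basis of this subspace for the normalized measure on the unit sphere, and put $\Pi=H^{-1}\sum P_i^2$. For the whole space this sum would equal one on the sphere, by rotation invariance. So $0\le\Pi\le1$ on the sphere, and the mean of $1-\Pi$ is at most $C/A$.

Choose a smooth radial function $\rho$ supported in $|x|\le r/2$, with $0\le\hat\rho\le1=\hat\rho(0)$. Let $I_k(u)=\sum_{i=k}^{2k}\binom{2k}{i}u^i(1-u)^{2k-i}$. Markov's inequality gives $0\le1-I_k(u)\le2(1-u)$ on $[0,1]$. Define
$$\hat\Psi(\xi)=\Pi(\xi)\,|\xi|^{-2k}I_k\big(1-\hat\rho(\xi/k)\big)\,\hat\Psi_0(\xi).$$
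Since $u^k$ divides $I_k$, the factor $|\xi|^{-2k}I_k(1-\hat\rho(\xi/k))$ is entire. It is the transform of a distribution supported in $|x|\le r$. So $\Psi$ is obtained by applying $\Pi(\partial)$ to a test function supported where $\chi=1$.

The operator $\Pi(\partial)$ annihilates every term of $F$, so $\int F\Psi=0$. Moreover $\|\Psi\|\le\|\Psi_0\|$, and (7) gives
$$\Big|\int f(\Psi-\Psi_0)\Big|\le C\int\Big[1-\Pi\Big(\frac{\xi}{|\xi|}\Big)+2\hat\rho\Big(\frac{\xi}{k}\Big)\Big]|\widehat{\chi f}\,\hat\Psi_0|\,d\xi\le\frac{C}{A\lambda}.$$
For large $A$ we obtain $c_0/(2\lambda)\le|\int(f-F)\Psi|\le C\lambda^{-1/2}\|f-F\|$. ∎

For the net (2) we assume that $|z_i^k\partial_i^kG(z)|\le C_k(1+|z|)^\kappa$ for all $i$ and $k\geq0$, with the derivatives existing wherever $z_i\ne0$. This holds for the RBF nets built from the six functions above, and for products of sigmoids or Gaussians.

*Proposition 2:* If the interior of $D$ contains a curved point, the exponent of the net (2) is at least $d-1$.

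*Proof:* The Gauss map is open at a curved point. So we may choose the point so that no component of its normal $\nu$ vanishes. For any $k$ there is then a test function $\psi=(\partial_1\cdots\partial_d)^k\psi_0$, with $\psi_0$ supported in the unit ball, whose integral over $\{\langle\nu,x\rangle>0\}$ is nonzero. For large $\lambda$ we can place $c\lambda^{d-1}$ disjoint balls of radius $1/\lambda$, with centers $y\in\Gamma$ near the point, such that
$$\Big|\int f(x)\psi(\lambda(x-y))\,dx\Big|\ge c\lambda^{-d}.$$

Fix a small $\epsilon>0$, and discard the balls whose centers satisfy $|y-c_j|_\infty\le\lambda^{\epsilon-1}$ for some $j$. Each node removes at most $C\lambda^{d\epsilon}$ balls. So half of them remain if $\lambda^{d-1-d\epsilon}=AN$ with $A$ large.

On a remaining ball, each node has a coordinate with $|x_i-c_{ji}|\ge\lambda^{\epsilon-1}/2$. Integrating by parts $k$ times in that coordinate gives
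$$\Big|\int F\psi(\lambda(x-y))\,dx\Big|\le C_kN^{1+L+2L\kappa}\lambda^{-d-k\epsilon}.$$
This is $o(\lambda^{-d})$ if $k$ is large. Each remaining ball therefore contributes $c\lambda^{-d}$ to $\|f-F\|^2$, and the total is at least $c/\lambda$. Let $\epsilon\to0$. ∎

We turn to the CWN. A node of (3) can interact only with tangent hyperplanes that nearly belong to one pencil. A pencil is a line in the dual space, which explains the role of (4).

*Proposition 3:* Part b) of Theorem 1 holds, assuming only (G1).

*Proof:* Work at a worst point. Choose $\zeta\ge0$, nonzero, in $C_c^\infty((1/2,2))$. Put $\psi(t)=\int e^{-i\sigma t}\zeta(\sigma)\,d\sigma$ and
$$I_p(u)=\int u\,\chi\,\psi(\lambda\ell_p)\,dx=\int\zeta(\sigma)e^{-i\lambda\sigma h(p)}\,\widehat{\chi u}\big(\lambda\sigma(-p,1)\big)\,d\sigma .$$
Let $\mathcal B$ be a small closed ball about $p_0$. Formula (6), the Cauchy–Schwarz inequality, and Plancherel's theorem give, for large $\lambda$,

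$$|I_p(f)|^2\ge c\lambda^{-d-1}\quad(p\in\mathcal B),\qquad\int_{\mathcal B}|I_p(u)|^2dp\le C\lambda^{-d}\|u\|^2. \tag{8}$$

Identify affine functions with vectors in $\mathbb R^{d+1}$, so that $\ell_p=(-p,1,h(p))$. For a node $G(z(x))$, let $W$ be the span of $\operatorname{Re}z$ and $\operatorname{Im}z$. Put $\delta=\lambda^{\epsilon-1}$, and say that the node *touches* $p$ if $\operatorname{dist}(\ell_p,W)\le\delta$.

*A node is negligible at every $p$ that it does not touch.* Take a unit vector $u=(u',u_0)\perp W$ with $\theta=\langle\ell_p,u\rangle>\delta$. The vector field $X=(u_0x-u')\cdot\nabla$ satisfies
$$Xz=u_0z,\qquad X\ell_p=u_0\ell_p-\theta .$$
By the first identity and (G1), the distributional derivatives $X^k[G(z)]$ are functions bounded on $D$ by $C_kN^{L\kappa}$. By the second,
$$\psi(\lambda\ell_p)=(\lambda\theta)^{-1}\big(u_0\psi_2(\lambda\ell_p)-X[\psi_1(\lambda\ell_p)]\big),$$
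where $\psi_1'=\psi$ and $\psi_2(t)=t\psi(t)$. Both $\psi_1$ and $\psi_2$ are again transforms of functions in $C_c^\infty((1/2,2))$. Iterating $k$ times and integrating by parts, we get

$$|I_p(G(z))|\le C_kN^{L\kappa}\lambda^{-k\epsilon}. \tag{9}$$

The constant term of the net is negligible as well, since $\hat\chi$ decays rapidly.

*A node touches a set of measure at most $C\delta^\beta$.* Since $\dim W\le2$, the points $(p,h(p))$ with $p\in\mathcal B$ touched lie within $C\delta$ of a line. Join two of them that are farthest apart. The height of a triangle onto its longest side is its smallest height, so all the points lie within $C\delta$ of this chord. Thus the touched set lies within $C\delta$ of a segment in $\mathcal B$. More precisely, it lies within $C\delta$ of the part of the segment where $h$ differs by $O(\delta)$ from an affine function. If $m=\infty$, the measure is $O(\delta^{n-1})$, as claimed.

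If $m<\infty$ and $\mathcal B$ is small, compactness shows that each unit vector $v$ has an index $2\le j\le m$ with $|\partial_v^jh|\ge c$ throughout $\mathcal B$. We use van der Corput's estimate: $|g^{(j)}|\ge c$ on an interval implies $|\{|g|\le\delta\}|\le C\delta^{1/j}$. The measure is therefore $O(\delta^{n-1+1/m})$.

Now choose $\lambda$ so that $NC\delta^\beta=|\mathcal B|/2$. At least half of $\mathcal B$ is untouched. On that half, (9) with large $k$ gives $|I_p(F)|\le|I_p(f)|/2$. By (8),
$$\|f-F\|^2\ge c/\lambda=c'N^{-1/(\beta(1-\epsilon))}.$$
Since $\epsilon>0$ is arbitrary, the proposition follows. ∎

*Proposition 4:* Part c) of Theorem 1 holds.

*Proof:* Let $m<\infty$. Having order at most $m$ is an open condition, so the order equals $m$ on an open set of slopes. Choose a nonzero solution $v$ of $\partial_v^jh=0$, $2\le j<m$, as a semialgebraic function of the jet of $h$. This function is $C^1$ on each of finitely many cells [15]. The preimages of the cells are locally closed and cover an open set, so one of them has an interior point. Near that point $v(p)$ is $C^1$, and
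$$u(p,t)=h(p+tv)-h(p)-t\,\partial_vh(p)=c(p)t^m+O(t^{m+1}),$$
with $c(p)\ne0$ and $\nabla_pu=O(t^m)$.

The Jacobian determinant of $(p,t)\mapsto(p+tv,\ h+t\,\partial_vh)$ is a polynomial of degree at most $n$ in $t$. Composing with the volume-preserving map $(q,s)\mapsto(q,s-h(q))$ shows that it equals
$$\det\begin{pmatrix}I+tv'&v\\-\nabla_pu&-\partial_tu\end{pmatrix}=-m\,c(p)\,t^{m-1}+O(t^m).$$
Hence $m-1\le n$, that is, $m\le d$.

A definite quadratic $h$ gives $m=2$, and a nondegenerate indefinite one gives $m=\infty$. For $3\le m\le d$ take, near $p=0$,

$$h(p)=p_1p_2-\sum_{i=3}^np_i^2+\sum_{j=3}^{m-1}p_1^{j-1}p_j+(p_1+p_2)^m, \tag{10}$$

and let $\phi$ be its Legendre transform. At $p=0$ the vector $v=e_1$ solves (4) with $k=m-1$. The Jacobian of these equations in $v_2,\dots,v_{m-1}$ is invertible, so a solution persists for nearby $p$. On the other hand, every nonzero null vector of the quadratic part has $v_1+v_2\ne0$. So (4) with $k=m$ has no solution near $p=0$. ∎

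## III. THE ENSEMBLE APPROACH AND THE OPTIMAL EXPONENT

In the sequential mode of the ensemble approach [1], [2], the net grows by one node at a time. We consider the following version of it. At each step, $K$ pairs $(w,b)$ are drawn independently and uniformly from the ball of radius $N^L$ in $\mathbb C^{d+1}$. For each candidate, all external parameters are refitted by exact least squares in $L^2(D)$. The best candidate is kept. The procedure receives no separate description of the geometry of $\Gamma$.

*Theorem 2:* Let $G\not\equiv0$ be Lipschitz with $|G(z)|\le C(1+|z|)^{-7}$; the Gaussian is an example. Let $\Gamma$ have a curved point, and let $\gamma>\beta$. There are $L,L'$ such that, for large $N$ and $K\ge N^{L'}$, the squared error after $N$ steps is at most $CN^{-1/\gamma}$ with probability at least $1-e^{-N}$.

*Proof:* Apply Theorem 3 of the Appendix with $G_0=G$. It gives a net $F=\sum a_jg_j$ and numbers $\nu_j\ge\|g_j\|$ such that
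$$\|f-F\|^2\le\delta:=CN^{-1/\gamma},\qquad\sum|a_j|\nu_j\le S:=CN^{(1-1/\gamma)/2}.$$
Its weights and the numbers $1/\nu_j$ are polynomially bounded. Choose $L$ so that the weights lie in the ball of radius $N^L/2$.

Let $r$ be the current residual, and put $e=\|r\|^2=\langle r,f\rangle\le|D|$. If $e\ge4\delta$, then $\langle r,F\rangle\ge e/2$. So some $j$ has $|\langle r,g_j\rangle|\ge\nu_je/(2S)$. Any node $g$ with $\|g-g_j\|\le c\nu_j\delta/S$ then satisfies
$$|\langle r,g\rangle|\ge\nu_je/(4S),\qquad\|g\|\le2\nu_j .$$
Adding it lowers $e$ by at least $e^2/(64S^2)$.

Since $G$ is Lipschitz, a random candidate is this close to $g_j$ with probability at least $N^{-L''}$, for some $L''$. Take $L'=L''+2$. With probability at least $1-e^{-N}$, every step with $e\ge4\delta$ raises $1/e$ by at least $1/(64S^2)$. After $N$ steps, $e\le\max(4\delta,64S^2/N)$. ∎

Theorem 2 does not bound the refitted external parameters. It shows that sequential training reaches every rate in Theorem 1 a) with $\gamma>\beta$.

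## IV. MATHEMATICAL EXAMPLES

Throughout this section $G$ satisfies (G1) and (G2), and the interior of $D$ contains a worst point.

*Example 1—Closed Boundaries:* Let $\Gamma$ be compact and lie in the interior of $D$. Its point farthest from the origin has a definite second fundamental form, so $m=2$. The exponent of the CWN is exactly $d-3/2$, whatever the shape or topology of the class.

*Example 2—Surfaces in Three Dimensions:* Let $d=3$, and let $\Gamma$ be real analytic with a curved point. Call $\Gamma$ *ruled* if every curved point lies on a segment contained in $\Gamma$.

Then $m=\infty$ if and only if $\Gamma$ is ruled. Indeed, at a point of infinite order, compactness gives one $v$ that solves (4) for all $k$. By analyticity, $h$ is affine on a segment $p+sv$. The planes $\ell_{p+sv}=0$ form a pencil. Their points of tangency satisfy $\ell_{p+sv}=\partial_s\ell_{p+sv}=0$, so they fill a segment of the axis of the pencil. The converse follows by exchanging $\phi$ and $h$.

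Points of positive curvature have order 2, and points of negative curvature have order at least 3. Theorem 1 and Propositions 1 and 2 give Table I.

**TABLE I. Exponents for analytic surfaces with a curved point**

| Boundary | $m$ | CWN | Nets (1) and (2) |
|---|---|---|---|
| Positive curvature somewhere | 2 | $3/2$ | at least 2 |
| Curvature $\le0$, not ruled | 3 | $4/3$ | at least 2 |
| Ruled | $\infty$ | $1$ | at least 2 |

The monkey saddle $x_3=x_1^3-3x_1x_2^2$ has nonpositive curvature, which vanishes at the origin. It contains only three lines, so its exponent is $4/3$.

*Example 3—Two Helices:* The helices $(R\cos t,R\sin t,t)$ and $(R\cos t,R\sin t,t+\pi)$ form the first benchmark of [1]. They lie on opposite sides of the helicoid
$$x_1\cos x_3+x_2\sin x_3=0,$$
which is ruled. For the class bounded by it, the CWN needs $\varepsilon^{-1+o(1)}$ nodes, and an RBF net needs at least $\varepsilon^{-2+o(1)}$. The benchmark thus belongs to the case most favorable to the CWN. By Proposition 1 with $l=2$, no choice of activations or weights in (3) improves this exponent.

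Full quadratic forms do not improve it either. For nodes $G(Ax+b)$ with $3\times3$ matrices $A$ and $G$ satisfying (G1) on $\mathbb R^3$, the proof of Proposition 3 applies with $\dim W\le3$. The touched set lies in $\{|\langle u,\ell_p\rangle|\le\delta\}$ for a unit vector $u$. Every critical zero of $p\mapsto\langle u,\ell_p\rangle$ is nondegenerate. By compactness and the Morse lemma, this set has measure $O(\delta\log(1/\delta))$. So the exponent is again at least one.

## V. CONCLUSION AND FUTURE WORK

Under the hypotheses of Theorem 1, the cross-product terms of the CWN lower the exponent from at least $d-1$ to $d-2+1/m$. The value of $m$ is read off from the derivatives of the boundary.

The result has the following limits. The dimension is fixed, and the error is the squared error on labels, not the rate of misclassification. The complex weights are general, whereas the experiments of [1] use components of equal modulus. Propositions 2 and 3 need polynomially bounded weights. If the curvature vanishes identically, the Appendix gives an exponent of at most $d-2$, and the exact value remains open.

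## APPENDIX
## RATE OF APPROXIMATION BY THE CWN

Fix a finite $m\ge2$ and put $\beta=n-1+1/m$. A function on an open subset of $\mathbb R^n$ has *property* $(C_m)$ if the following holds wherever its Hessian is invertible: its local Legendre transform $h$ admits $v\ne0$ with $\partial_v^jh=0$ for $2\le j<m$. This property survives invertible affine substitutions, multiplication by nonzero constants, and addition of affine functions.

Let $M$ be a sufficiently large integer depending on $n$ and $m$. Write $\|\cdot\|_k$ for the largest supremum of the operator norms of the derivatives of orders $0,\dots,k$. Let $B_r$ be the ball of radius $r$ about $0$ in $\mathbb R^n$.

We use Wongkew's estimate [16]. Inside a fixed ball, the $t$-neighborhood of the zero set of a nonzero polynomial of bounded degree has volume at most $Ct$.

The first lemma chooses short segments along which $h$ is almost affine.

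*Lemma 1:* Let $Y$ be a finite union of closed cubes from a grid of side $\rho\le1$. Suppose that $\|h\|_M\le C_0$ near $Y$, and that at each point of $Y$ some $v\ne0$ has $\partial_v^jh=0$ for $2\le j<m$. Then there is a map $V:\mathbb R^n\to\mathbb R^n$ with Lipschitz constant at most $1/2$, vanishing off $Y$ and on the faces of the cubes, such that
$$\int_Y|V|^{-1/2}\,dp\le C\rho^{-1/2}|Y| .$$
Moreover, the remainder $R(p,s)=h(p+sV(p))-h(p)-s\langle V(p),\nabla h(p)\rangle$ satisfies $|\partial_s^jR|\le C\rho^m$ for $0\le j\le4$, $|s|\le1$, and $p\in Y$.

*Proof:* On a cube $p_0+\rho[0,1]^n$, let $H(q)$ be the Taylor polynomial of degree $m-1$ of $\rho^{-m}h(p_0+\rho q)$ at $q=0$. For unit $v$ and $j<m$,

$$|\partial_v^jH(q)-\rho^{j-m}\partial_v^jh(p_0+\rho q)|\le C_1. \tag{A1}$$

So at each $q$ some unit $v$ has $|\partial_v^jH(q)|\le C_1$ for $2\le j<m$. By semialgebraic choice [15], take such a $v=v(H,q)$ semialgebraic jointly in $q$ and the coefficients of $H$.

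Call an interior point $q$ *good* if, near $q$, the map $v(H,\cdot)$ is $C^2$ and each $\partial_i^2v_k$ has constant sign, where zero counts as a sign. Let $Z_H$ consist of the remaining points of the cube, including its faces. By cell decomposition [15], the $Z_H$ form a semialgebraic family of closed nowhere dense sets. Each therefore lies in the zero set of a nonzero polynomial of bounded degree. Hence $r(q)=\operatorname{dist}(q,Z_H)$ satisfies $\int r^{-1/2}dq\le C$, uniformly in $H$.

Along coordinate segments of half-length $r(q)$ about $q$, each $v_k$ is convex or concave and is bounded by one. So $|\partial_iv_k(q)|\le2/r(q)$. The product $rv$ is therefore Lipschitz with constant $2n+1$, and it vanishes on $Z_H$. Put
$$V(p_0+\rho q)=\frac{\rho\,r(q)\,v(H,q)}{4n+2}.$$
The Lipschitz and integral bounds follow, and $p+sV(p)$ stays in the cube of $p$.

By (A1), $\partial_s^jR(p,0)=O(\rho^m)$ for $j<m$. For $m\le j\le M$ we have $\partial_s^jR(p,s)=O(|V|^j)=O(\rho^m)$. Taylor's formula completes the proof. ∎

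We next introduce the intermediate objects from which nodes will be made. An *elementary function* of $(y,t)\in\mathbb R^n\times\mathbb R$ is

$$e(y,t)=\iint e^{i\sigma(z_1+sz_2)}c(\sigma,s)\,d\sigma\,ds, \tag{A2}$$

where
$$z_1=t+\langle\xi_1,y\rangle+\alpha_1,\qquad z_2=\langle\xi,y\rangle+\alpha_2,\qquad\xi\ne0,$$
and $c\in C^4(\mathbb R^2)$ is supported in $[1/2,2]\times[-1,1]$. Its *price* is $|\xi|^{-1/2}\|c\|_4$. Its *size* is $1+|\xi_1|+|\xi|+|\alpha_1|+|\alpha_2|$.

Suppose $u$ is represented as an integral of elementary functions. The *cost* of the representation is the integral of the price. Its *moment* is the integral of price times size. A finite moment implies absolute convergence.

Two rules will be used repeatedly.

- Adding an affine function of $y$ to $t$ does not change the cost.
- Let $T$ be an invertible affine map, and let $\|T\|$ be the norm of its linear part. A representation of $u(Ty,t)$ gives one of $u$, with the cost multiplied by at most $\|T\|^{1/2}$.

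The basic representation is the following. Let

$$u(y,t)=\iint e^{i\sigma(t-\mu\langle p,y\rangle+\mu h(p))}b(p,\sigma)\,dp\,d\sigma, \tag{A3}$$

and let $V$ have Lipschitz constant at most $1/2$. For $|s|\le1$ the map $p\mapsto p+sV(p)$ is a bi-Lipschitz change of variable. Make this change, and average over $s$ with a smooth weight $\eta$ of integral one supported in $[-1,1]$. Then $u=\int e_p\,dp$, where $e_p$ has the form (A2) with

$$\begin{aligned}z_1&=t-\mu\langle p,y\rangle+\mu h(p),\qquad z_2=\mu\langle V(p),\nabla h(p)-y\rangle,\\ c(\sigma,s)&=\eta(s)\det\big(I+sV'(p)\big)\,e^{i\sigma\mu R(p,s)}\,b(p+sV(p),\sigma).\end{aligned} \tag{A4}$$

Here $|\xi|=\mu|V(p)|$, and the determinant is a polynomial in $s$ with bounded coefficients.

For a smooth amplitude $a$ supported in $\overline{B_1}\times[1/2,2]$ and a real phase $\Phi$ on $B_2$, write
$$u_{\Phi,a}(y,t)=\int e^{i\sigma(t-\Phi(y))}a(y,\sigma)\,d\sigma .$$

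*Lemma 2:*

a) If $\|\Phi\|_M\le C_0$, then $u_{\Phi,a}$ has a representation with cost and moment at most $C\|a\|_M$.

b) Let $\Phi=\mu\phi$, where $\|\phi\|_M\le C_0$ and $\phi$ has property $(C_m)$. Suppose $\|\nabla^2\phi-A\|\le1/(2\|A^{-1}\|)$ on $B_2$ for an invertible matrix $A$. If $\mu$ is large in terms of $C_0$ and $A$, then $u_{\Phi,a}$ has a representation of cost at most $C\mu^{\beta/2}\|a\|_M$ and moment at most $C\mu^{1+\beta/2}\|a\|_M$.

*Proof:* Normalize $\|a\|_M=1$. In part a) put $\mu=1$ and $\phi=\Phi$. Fourier inversion in $y$ gives (A3) with $h=0$ and with amplitude
$$b_*(p,\sigma)=\Big(\frac{\sigma\mu}{2\pi}\Big)^n\int e^{i\sigma\mu(\langle p,y\rangle-\phi(y))}a(y,\sigma)\,dy .$$
In part a), integration by parts bounds the derivatives of $b_*$ of order at most four by $C(1+|p|)^{-n-2}$. Apply (A4) with $V=e_1$ and $R=0$.

In part b), $\nabla\phi$ is bi-Lipschitz on $B_2$, and the Legendre transform $h$ has bounded $C^M$ norm on the image. Take a cutoff $\theta(p)$ equal to one on $\nabla\phi(B_{4/3})$ and supported in $\nabla\phi(B_{5/3})$.

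Where $\theta\ne1$, we have $|p-\nabla\phi(y)|\ge c(1+|p|)$ for $y\in B_1$. Integration by parts shows that $(1-\theta)b_*$ obeys the bounds of part a). It is treated in the same way.

For the other part we use stationary phase with parameters [14, Sec. 7.7]. It gives
$$\theta b_*=e^{i\sigma\mu h(p)}b(p,\sigma),\qquad\|b\|_4\le C\mu^{n/2},$$
with a constant depending only on $C_0$ and $A$ when $M$ is large enough. Apply Lemma 1 with $\rho=\mu^{-1/m}$ to the cubes that meet the support of $\theta$. Then $\mu R$ and its first four $s$-derivatives are bounded, so $\|c\|_4\le C\mu^{n/2}$ in (A4). The cost is at most
$$C\mu^{n/2}\int_Y(\mu|V|)^{-1/2}dp\le C\mu^{(n-1+1/m)/2}.$$
The sizes of these elementary functions are $O(\mu)$. ∎

Lemma 2 fails where the curvature degenerates. We handle such places by repeated affine rescaling. For a polynomial $P$, put $|P|=\sup_{B_2}\|\nabla^2P\|$.

*Lemma 3:* Let $P$ be a polynomial with $|P|=1$, and let $\epsilon>0$. There are finitely many smooth functions $\chi_j$ with $\sum\chi_j=1$ on $\overline{B_1}$, and invertible affine maps $T_j$, such that
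$$\|T_j\|\le\tfrac12,\qquad T_jB_2\subset B_2,\qquad\operatorname{supp}\chi_j\subset T_jB_1 .$$
The indices are of two kinds. For a *regular* index there is an invertible matrix $A_j$ with $\|\nabla^2(P\circ T_j)-A_j\|\le1/(4\|A_j^{-1}\|)$ on $B_2$. The other indices are *singular*, and

$$\sum_{j\ \rm singular}\|T_j\|^{1/2}\,\|\chi_j\circ T_j\|_M\,|P\circ T_j|^{\beta/2}<\epsilon. \tag{A5}$$

*Proof:* Let $k$ be the largest rank of $\nabla^2P$. Let $Z$ be the zero set of a $k\times k$ minor that is not identically zero.

Start with a lattice partition of unity at scale $r$, with $T_jy=y_j+ry$, and keep the pieces whose supports meet $\overline{B_1}$. Declare singular the $O(r^{1-n})$ pieces whose supports meet $Z$. They contribute $O(r^{1-n+1/2+\beta})$ to (A5). Fix $r$ so that this is less than $\epsilon/2$. The sum of the other pieces has compact support away from $Z$. If $k=n$, divide it into small regular pieces.

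Let $k<n$. Off $Z$ the map $\nabla P$ has constant rank, and its local level sets are pieces of affine $(n-k)$-planes. This classical fact is seen as follows. The local image of $\nabla P$ is a $k$-manifold $\Sigma$. The function $\langle y,\nabla P\rangle-P$ has differential $\langle y,d\nabla P\rangle$, so it descends to a function on $\Sigma$. The differential of that function at $p$ prescribes the restriction of $\langle y,\cdot\rangle$ to $T_p\Sigma$. These are $k$ independent linear conditions on $y$.

Divide the remaining sum into finitely many functions $\tilde\chi$, each supported in a sufficiently small ball of radius $r'/2$ about a point $y^*\notin Z$. The rows of the minor select $k$ components $s(y)$ of $\nabla P$. Its columns split the variables as $y=(y_1,y_2)\in\mathbb R^k\times\mathbb R^{n-k}$. Near $y^*$, the level set $s(y)=s_0$ is a level set of $\nabla P$ and is the graph of an affine map $y_1=\Lambda_{s_0}(y_2)$.

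Take a lattice partition of unity $\sum_j\eta_0((s-s_j)/\delta)=1$ on $\mathbb R^k$, and put
$$\chi_j=\tilde\chi\cdot\eta_0\big((s-s_j)/\delta\big),\qquad T_j(u_1,u_2)=\big(\Lambda_{s_j}(y_2^*+r'u_2)+C\delta u_1,\ y_2^*+r'u_2\big).$$
Only $O(\delta^{-k})$ of the $\chi_j$ are nonzero, and we declare them singular. With $C$ fixed and large, and $\delta$ small, the support and norm requirements hold.

The function $s\circ T_j-s_j$ vanishes at $u_1=0$, and $u_1$ enters only through $\delta u_1$. So this function is $O(\delta)$ in $C^M$, and $\|\chi_j\circ T_j\|_M$ is bounded independently of $\delta$. Similarly, $P$ minus an affine function vanishes together with its gradient on the level set. Hence $|P\circ T_j|=O(\delta^2)$.

These pieces contribute $O(\delta^{\beta-k})$ to (A5). This tends to zero with $\delta$, because $\beta>n-1\ge k$. ∎

*Lemma 4:* Fix an integer $q\ge2$. Let $\Phi=P+Q$ be smooth on $B_2$ with property $(C_m)$, where $P$ is a polynomial of degree less than $q$ and $\|Q\|_M\le1$. Put $\mu=|P|$. Then $u_{\Phi,a}$ has a representation of cost at most
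$$C_1(1+\mu)^{\beta/2}\|a\|_M .$$
If $P$ has no affine part, its moment is at most $C(1+\mu)^C\|a\|_M$. The constants depend only on $n$, $m$, and $q$.

*Proof:* We may remove the affine part of $P$. The polynomials of degree less than $q$ with no affine part and with seminorm one form a compact set. Apply Lemma 3 to each of them with $\epsilon=2^{-M-2}$. By continuity and compactness we obtain a finite list of decompositions and a number $\mu_0\geq1$ with the following property. If $\mu>\mu_0$, one decomposition on the list satisfies

$$\sum_{j\ \rm singular}\|T_j\|^{1/2}\,\|\chi_j\circ T_j\|_M\,\big(1+|P\circ T_j|\big)^{\beta/2}\le2^{-M-1}\mu^{\beta/2}, \tag{A6}$$

and Lemma 2 b) applies to $\phi=\mu^{-1}\Phi\circ T_j$ for each of its regular indices.

For $\mu\le\mu_0$ the assertion follows from Lemma 2 a). We now argue by induction over the ranges $\mu\le4^i\mu_0$. Write $a=\sum\chi_ja$. The regular pieces cost at most $C_2\mu^{\beta/2}\|a\|_M$ in total, where $C_2$ depends only on the list.

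For a singular piece, the phase $\Phi\circ T_j$ satisfies the hypotheses of the lemma, and $|P\circ T_j|\le\mu/4$. Its amplitude has $C^M$ norm at most $2^M\|\chi_j\circ T_j\|_M\|a\|_M$. By the induction hypothesis and (A6), the singular pieces cost at most $\frac12C_1\mu^{\beta/2}\|a\|_M$ in total. The induction closes if $C_1\ge2C_2$.

The recursion has depth $O(\log(2+\mu))$ and uses a fixed finite set of affine maps. Each level replaces a size $w$ by at most $C(w+\mu)$. Together with the moment bounds of Lemma 2, this gives the polynomial bound on the moment. ∎

It remains to pass from elementary functions to nodes. A *block* is a function $G_0(\langle w,x\rangle+b)$. By (G2), a block is a combination of a fixed number of nodes of (3).

*Theorem 3 (The Rate of Approximation by the CWN):* Let $G$ satisfy (G2), and let every curved point of $\Gamma$ have order at least $m$. Let $\gamma>\beta$; if $m=2$, the value $\gamma=\beta$ is also allowed. For all large $N$ there are at most $N$ blocks $g_j$, real numbers $a_j$, and numbers $\nu_j\ge\|g_j\|$ such that
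$$\Big\|f-\sum a_jg_j\Big\|^2\le CN^{-1/\gamma},\qquad\sum|a_j|\nu_j\le CN^{(1-1/\gamma)/2}.$$
All weights and all $1/\nu_j$ are at most $N^L$, for some fixed $L$.

*Proof:* Using a partition of unity on $D$, write $f$ as a smooth compactly supported function plus finitely many functions $\chi f$. Each $\chi$ is supported in a patch where $\Omega=\{x_d>\phi(x')\}$ in rotated coordinates, and $\phi$ has property $(C_m)$. We treat one such term.

Take $\zeta\in C_c^\infty((1/2,2))$ with $\sum_{\lambda=1,2,4,\dots}\zeta(\tau/\lambda)=1$ for $\tau\ge1$. With $a$ as in (5), Fourier inversion in $x_d$ gives
$$\chi f=f_*+2\operatorname{Re}\sum_\lambda f_\lambda,\qquad f_\lambda(x)=\int e^{i\sigma(\lambda x_d-\lambda\phi(x'))}a_\lambda(x',\sigma)\,d\sigma .$$
Here $f_*$ is a Schwartz function. The amplitudes $a_\lambda=\lambda\zeta(\sigma)a(x',\lambda\sigma)/(2\pi)$ are bounded in $C^M$. By Plancherel's theorem, dropping the terms with $\lambda>\Lambda$ causes a squared error $O(1/\Lambda)$.

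*Cost of $f_\lambda$.* Regard $f_\lambda$ as a function of $(x',t)$ with $t=\lambda x_d$. Partition $a_\lambda$ in $x'$ at the scale $r=c\lambda^{-1/q}$, with $c$ small. On each of the $O(r^{-n})$ pieces, Taylor's formula shows that the phase $\lambda\phi(y_0+ry)$ satisfies the hypotheses of Lemma 4, with $\mu\le C\lambda r^2$. So $f_\lambda$ has a representation of cost at most

$$Cr^{-n}r^{1/2}(\lambda r^2)^{\beta/2}=C\lambda^{\beta/2}r^{1/m-1/2}\le C\lambda^{\gamma/2}, \tag{A7}$$

provided that $q$ is large. For $m=2$ this holds with $\gamma=\beta$. The moment is at most $C\lambda^C$.

*Elementary functions as integrals of blocks.* Identify $\mathbb C$ with $\mathbb R^2$. In the variable $\omega=(\sigma,\sigma s)$, formula (A2) reads $\int e^{i\langle\omega,z\rangle}\tilde c(\omega)\,d\omega$. The function $\tilde c$ is supported in a fixed compact set $\mathcal K$ that does not contain $0$.

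By (G2), $\hat G_0$ is $C^4$ and is nonzero at some nonzero point. So there are finitely many functions $G_i=G_0\circ R_i$, with $R_i$ real linear and invertible, such that $\sum|\hat G_i|^2>0$ on $\mathcal K$. Then
$$e=\sum_i\int k_i(z')\,G_i(z-z')\,dz',\qquad k_i(z')=\int e^{i\langle\omega,z'\rangle}\frac{\tilde c\,\overline{\hat G_i}}{\sum_{i'}|\hat G_{i'}|^2}\,d\omega ,$$
and $|k_i(z')|\le C\|c\|_4(1+|z'|)^{-4}$.

Since $z=z(x)$ is affine in the real vector $x$, each $G_i(z(x)-z')$ is a block. The gradients of $z_1$ and $z_2$ with respect to $x$ span a parallelogram of area at least $\lambda|\xi|$. So the norm of this block is at most
$$\nu=C(\lambda|\xi|)^{-1/2}.$$

*Schwartz functions as integrals of blocks.* Choose $i$ with $\hat G_i(1,0)\ne0$. For $\xi\in\mathbb R^d$ and $z(x)=(\langle\xi,x\rangle,x_1)$,
$$e^{i\langle\xi,x\rangle}=\hat G_i(1,0)^{-1}\int e^{iz'_1}G_i(z(x)-z')\,dz' .$$
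These blocks have norm at most $\nu=C(1+|\xi|)^7(1+|z'|)^{-7}$. Integrate this identity against the Fourier transform of the Schwartz function.

*Sampling.* Collect all patches and all $\lambda\le\Lambda$. We obtain a function $f_\Lambda^\sharp=\operatorname{Re}\int g\,d\mathfrak m(g)$, where $\mathfrak m$ is a complex measure on blocks carrying majorants $\nu\ge\|g\|$. It satisfies $\|f-f_\Lambda^\sharp\|^2\le C/\Lambda$. Since $\gamma>1$, (A7) gives
$$\int\nu\,d|\mathfrak m|\le C+C\sum_{\lambda\le\Lambda}\lambda^{(\gamma-1)/2}\le S:=C'\Lambda^{(\gamma-1)/2}.$$
Put $\Theta=1+|w|+|b|+1/\nu$. The moment bounds and the decay in $z'$ give $\int\Theta^{1/2}\nu\,d|\mathfrak m|\le C\Lambda^C$.

Draw $N$ blocks independently from the measure $\nu\,d|\mathfrak m|/S$, assigning any missing mass to the zero function. Give a drawn block the coefficient
$$\frac{S}{N\nu}\operatorname{Re}\frac{d\mathfrak m}{d|\mathfrak m|}.$$
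The resulting sum has mean $f_\Lambda^\sharp$ and variance at most $S^2/N$, and $\sum|a_j|\nu_j\le S$. By Markov's inequality, there is an outcome whose squared distance from $f_\Lambda^\sharp$ is at most $3S^2/N$ and in which every $\Theta$ is at most $(CN\Lambda^C)^2$. Taking $\Lambda=N^{1/\gamma}$ completes the proof. ∎

Theorem 3 gives part a) of Theorem 1. When the least order is infinite, apply it with arbitrarily large finite $m$. The same choice covers boundaries with no curved point. The value $\gamma=d-3/2$ is always available because property $(C_2)$ imposes no condition. Parts b) and c) are Propositions 3 and 4.
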